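# On the exact convergence rate of sigmoid neural net estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the convergence rate of the sieved maximum likelihood estimator of a conditional log-hazard function over standard sigmoid nets with unrestricted weights. For smoothness $p$ and $k$ covariates with a bounded density, a suitable number of nodes gives the rate $(\log n/n)^{2p/(2p+k+1)}$. This is the minimax rate up to the logarithm, and a matching lower bound holds for the estimator. A complexity regularized version attains the same rate without knowledge of the smoothness or of a bound for the log-hazard. The proofs rest on a bound of order $K\log(K/\varepsilon)$ for the bracketing entropy of truncated nets with $K$ nodes.

Keywords: sigmoid nets, censoring, hazard function, sieved maximum likelihood, bracketing entropy

## 1 Introduction

Döhler and Rüschendorf (2001), cited below as DR (2001), studied the ML-estimator of a conditional log-hazard function over truncated sigmoid nets. With $d=k+1$ they obtained the rate $(\log n/n)^{2p/(2p+4d)}$. Their adaptive estimator loses a further factor $\log n$. The term $4d$ comes from the bound $O(K^4)$ of Karpinski and Macintyre (1997) for the VC-dimension, and the exact rate was left open.

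Optimal rates for hazard estimation are known for other types of estimators; see Kooperberg, Stone, and Truong (1995), Comte, Gaïffas, and Guilloux (2011), and Efromovich (2024). ReLU nets with bounded parameters are treated in Ben Arie and Gorfine (2025). In regression, Tinsi and Dalalyan (2021) reach $n^{-2p/(2p+d)}\log^2n$ with sigmoidal nets whose weights are controlled by a Gaussian prior. For unrestricted sigmoid nets, Bartlett and Williamson (1996) proved a nearly linear complexity bound when the inputs lie on a finite lattice.

In this paper we keep the sieve of DR (2001) and replace $4d$ by $d$. We show that the resulting rate is exact, and we remove the extra logarithm for the adaptive estimator. These results are in sections 2 and 3. Sections 4 to 6 prove the entropy bound, by showing that a truncated net is essentially determined by its values on a lattice of polynomial size.

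Let $T$ be a failure time, $T'\in[0,1]$ a censoring time, and $X\in[0,1]^k$ a covariate vector. We assume that $T,T'$ are conditionally independent given $X$, that $P(T'>0)>0$, and that $X$ has a density bounded by $A$. The conditional log-hazard $\alpha_0$ is bounded on $[0,1]^d$. We observe $n$ iid copies of $(Y,\delta,X)$, where $Y=T\wedge T'$ and $\delta=1_{(T\le T')}$. The log-likelihood $L_n(\alpha)$ is the sum over the sample of

$$\ell_\alpha=\delta\alpha(Y|X)-\int_0^Ye^{\alpha(t|X)}dt .$$

Let $\|\cdot\|$ be the $L^2$-norm for $\mu(dt,dx)=P(Y\ge t|X=x)\,dt\,P^X(dx)$. It is equivalent to the Lebesgue norm if the density of $X$ and $P(T'=1|X)$ are bounded away from zero. With $\Lambda(\alpha)=E\ell_\alpha$, the $\Lambda$-error is

$$\mathcal D(\alpha)=\Lambda(\alpha_0)-\Lambda(\alpha)=\int\big(e^\alpha-e^{\alpha_0}-e^{\alpha_0}(\alpha-\alpha_0)\big)d\mu .$$

For $|\alpha|,|\alpha_0|\le L$ we have

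$$\tfrac12e^{-L}\|\alpha-\alpha_0\|^2\le\mathcal D(\alpha)\le\tfrac12e^{L}\|\alpha-\alpha_0\|^2 .\tag{1.1}$$

Put $\sigma(u)=1/(1+e^{-u})$, let $T_L$ be truncation to $[-L,L]$ for $L\ge1$, and define

$$\mathcal F(K)=\Big\{\sum_{i=1}^Kc_i\sigma(a_i^Tz+b_i):a_i\in\mathbb R^d,\ b_i,c_i\in\mathbb R\Big\},\qquad \mathcal F_L(K)=T_L\circ\mathcal F(K).$$

A maximum of $L_n$ need not exist. The ML-estimator $\widehat\alpha_{n,K}$ is therefore any measurable choice in $\mathcal F_L(K)$ that comes within 1 of the supremum. The approximation error is $e_L(K)=\inf_{\alpha\in\mathcal F_L(K)}\|\alpha-\alpha_0\|^2$. Constants $c,C>0$ may change from line to line.

## 2 The exact rate of the neural net ML-estimator

Let $N_{[\,]}(\varepsilon,\mathcal F)$ be the least number of brackets $[\underline\alpha,\overline\alpha]$ with $\int(\overline\alpha-\underline\alpha)dz\le\varepsilon$ that cover $\mathcal F$. In Theorem 4.3 we prove

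$$\log N_{[\,]}(\varepsilon,\mathcal F_L(K))\le C_dK\log(KL/\varepsilon),\qquad0<\varepsilon\le1/2.\tag{2.1}$$

Let $W^q_p$ be the Sobolev class of integer order $p\ge1$ in $L^q([0,1]^d)$. By Mhaskar (1996, Theorem 2.1), the $L^2$-distance of $\alpha$ from $\mathcal F(K)$ is at most $CK^{-p/d}\|\alpha\|_{W^2_p}$. Split $\alpha_0$ into a polynomial and a function of small $W_p^2$-norm, and use half of the nodes for each part. For $\alpha_0\in W_p^q$ with $q\ge2$ and $|\alpha_0|\le L$ this gives

$$e_L(K)=o(K^{-2p/d}).\tag{2.2}$$

**Theorem 2.1 (exact rate of the sigmoid net estimator)** *Let $\|\alpha_0\|_\infty\le L$ and $n\ge2$.*

*a) There is $C=C(d,L,A)$ such that for all $K\le n$*

$$E\|\widehat\alpha_{n,K}-\alpha_0\|^2\le C\Big(e_L(K)+\frac{K\log n}{n}\Big).\tag{2.3}$$

*b) Let $\|\alpha_0\|_\infty<L$ and $0<\gamma<1$. There is $\rho>0$ such that, for large $n$ and all $4\le K\le n^\gamma$ with $e_L(\lfloor K/2\rfloor)<\rho K\log n/n$,*

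$$E\|\widehat\alpha_{n,K}-\alpha_0\|^2\ge\frac\rho2\,\frac{K\log n}{n}.\tag{2.4}$$

*c) Let $\alpha_0\in W^q_p$, $2\le q\le\infty$, and $K_n=\lceil(n/\log n)^{d/(2p+d)}\rceil$. Then*

$$E\|\widehat\alpha_{n,K_n}-\alpha_0\|^2=O\Big(\Big(\frac{\log n}{n}\Big)^{\frac{2p}{2p+k+1}}\Big).\tag{2.5}$$

*This is the exact order for every such $\alpha_0$ with $\|\alpha_0\|_\infty<L$. The same holds for the $\Lambda$-error.*

**Proof:** a) Given (2.1), this is the usual bracketing argument (cp. Wong and Shen (1995)). Cover $\mathcal F_L(K)$ by $N$ brackets with values in $[-L,L]$ and width $e^{-L}/n$, so that $\log N\le C_dKL\log n$. For each bracket put

$$\xi=\ell_{\overline\alpha}-\ell_{\alpha_0},\qquad\omega=\delta(\overline\alpha-\underline\alpha)(Y|X)+e^L\int_0^Y(\overline\alpha-\underline\alpha)(t|X)dt .$$

Then $|\ell_\alpha-\ell_{\overline\alpha}|\le\omega$ on the bracket, and

$$\omega\le4Le^L,\quad E\omega\le2A/n,\quad|\xi|\le2e^L,\quad E\xi^2\le4e^{2L}\|\overline\alpha-\alpha_0\|^2\le8e^{3L}\mathcal D(\overline\alpha).$$

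For $s=e^{-3L}/16$ we get $Ee^{s\xi}\le e^{-s\mathcal D(\overline\alpha)/2}$ and $Ee^{s\omega}\le e^{4sA/n}$. By the Cauchy–Schwarz inequality,

$$\zeta_{K,L}=\sup_{\alpha\in\mathcal F_L(K)}\Big(L_n(\alpha)-L_n(\alpha_0)+\frac n2\mathcal D(\alpha)\Big)$$

satisfies $Ee^{s(\zeta_{K,L}-5A)/2}\le N$. Put $\mathrm{pen}_n(K,L)=\kappa e^{4L}K\log n$ with a sufficiently large $\kappa=\kappa(d)$. Then

$$E\big(\zeta_{K,L}-5A-\mathrm{pen}_n(K,L)\big)_+\le e^{-K-L}.\tag{2.6}$$

For any fixed $\alpha\in\mathcal F_L(K)$ we have $\frac n2\mathcal D(\widehat\alpha_{n,K})\le\zeta_{K,L}+L_n(\alpha_0)-L_n(\alpha)+1$. Taking expectations and using (1.1) gives (2.3).

b) We first show that overfitting gains likelihood of order $K\log n$. Choose $t_0>0$ with $P(Y\ge t_0)>0$. Cut $[0,t_0]$ into intervals of length $h=\frac12(1-\gamma)e^{-L}\log n/n$. Each contains no observed failure with probability at least $(1-e^Lh)^n\ge\frac12n^{-(1-\gamma)/2}$, and these events are pairwise negatively correlated. By Chebyshev's inequality, with probability tending to one there are $\lfloor K/4\rfloor$ such intervals and at least $cn$ observations with $y_i\ge t_0$.

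Fix $\beta\in\mathcal F_L(\lfloor K/2\rfloor)$ with $\|\beta-\alpha_0\|^2\le\rho K\log n/n$. Let $\beta'$ equal $-L$ on the chosen intervals and $\beta$ elsewhere. Using two steep sigmoids per interval, $\beta'$ is a pointwise limit of elements of $\mathcal F_L(K)$, except at the endpoints. Since $\|\alpha_0\|_\infty<L$, we have $e^\beta-e^{-L}\ge c-C(\beta-\alpha_0)^2$. Hence

$$L_n(\beta')-L_n(\beta)\ge cK\log n-C\sum_i\int_0^{y_i}(\beta-\alpha_0)^2(t|x_i)dt .$$

The last sum has mean at most $\rho K\log n$. The mean and variance of $L_n(\alpha_0)-L_n(\beta)$ are at most $C\rho K\log n$. So there is $c_1>0$ such that, for all small $\rho$ and large $n$,

$$P\big(L_n(\widehat\alpha_{n,K})-L_n(\alpha_0)\ge c_1K\log n\big)\ge3/4.\tag{2.7}$$

Now consider a bracket that meets the ball $\|\alpha-\alpha_0\|^2\le\rho K\log n/n$. For every fixed $s>0$ the moment bounds in a) give $Ee^{s(\xi+\omega)}\le\exp(C_s(\rho K\log n+1)/n)$. The gain in (2.7) is therefore attained inside this ball with probability at most

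$$\exp\big((C_dL-sc_1+C_s\rho)K\log n+C_s\big).$$

This tends to zero if we first choose $s$ large and then $\rho$ small. Thus the estimator lies outside the ball with probability at least $1/2$.

c) follows from a), b), (2.2) and (1.1). □

## 3 Adaptation by complexity regularization

We select both the number of nodes and the truncation level by penalization, in the manner of Barron, Birgé, and Massart (1999). Let $\alpha_n^*$ maximize $L_n(\alpha)-\mathrm{pen}_n(K,L)$ up to an error 1, over all $\alpha\in\mathcal F_L(K)$ and all positive integers $K\le n/\log^2n$, $L\le n$. This estimator uses none of $p$, $q$, $A$, $\|\alpha_0\|_\infty$.

**Theorem 3.1** *For every bounded $\alpha_0\in W^q_p$ with $p\ge1$ and $2\le q\le\infty$,*

$$E\|\alpha_n^*-\alpha_0\|^2+E\mathcal D(\alpha_n^*)=O\Big(\Big(\frac{\log n}{n}\Big)^{\frac{2p}{2p+k+1}}\Big)$$

*holds if the selection is restricted to levels $L\le L_1$, for any fixed integer $L_1\ge\max(1,\|\alpha_0\|_\infty)$. The bound for $E\mathcal D(\alpha_n^*)$ holds without this restriction.*

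**Proof:** Let $L_0$ be the least positive integer with $|\alpha_0|\le L_0$ $\mu$-a.e. For $L\ge L_0$ we use (2.6). For $L<L_0$ its proof gives the same bound with $\mathrm{pen}_n(K,L_0)$. In that case $\mathcal D\ge c>0$ on $\mathcal F_L(K)$, so $\mathrm{pen}_n(K,L_0)\le n\mathcal D/4$ for large $n$.

Summing over the models, we find a random variable $\zeta$ with $E\zeta\le C$ such that in all models

$$\frac n4\mathcal D(\alpha)\le L_n(\alpha_0)-L_n(\alpha)+\mathrm{pen}_n(K,L)+\zeta .$$

Apply this to $\alpha_n^*$ and compare with the model $(K_n,L_0)$. We obtain $E\mathcal D(\alpha_n^*)\le C(e_{L_0}(K_n)+K_n\log n/n)$. Now use (2.2), and (1.1) for the norm. □

## 4 Bracketing numbers of sigmoid nets

Sections 4 to 6 are deterministic, and letters no longer have their statistical meaning. Throughout, $K$ exceeds a large absolute constant; this can be arranged by adding zero nodes. The following estimate on a line is proved in sections 5 and 6.

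**Proposition 4.1** *There are an integer $\nu=\nu(K)\in[K,K^C]$ and a number $R=R(K)\in[K,K^C]$ with the following property. Let $f(t)=c_0+\sum_{i\le K}c_i\sigma(a_it+b_i)\not\equiv0$, where no $a_it+b_i$ vanishes on $[-R,R]$. Then there is a convex piecewise linear $\psi$ with at most $\nu$ pieces such that*

$$\max_{|y|\le1}|f(t+\mathrm iy)|\le e^{\psi(t)}\le e^{\nu^2}\max_{|y|\le\nu^{-2}}|f(t+\mathrm iy)|,\qquad-1\le t\le1.$$

**Lemma 4.2** *Let $f$ be as in Proposition 4.1.*

*a) On $[-1,1]$, outside $C\nu^4$ intervals of total length $C/\nu$, we have $|f|\ge e^{\psi-\nu^3}$ and $|(\log|f|)''|\le\nu^{13}$.*

*b) If $f$ has at most $K-1$ nodes and $m=\nu^7$, then for all real $\lambda,c$*

$$\max_{|t|\le1/4}|f(t)e^{-\lambda t}-c|\le3\max_{j\in\mathbb Z,\,|j|\le m}|f(j/m)e^{-\lambda j/m}-c| .$$

**Proof:** a) Cut $[-1,1]$ into $\nu^2$ equal intervals. Discard those within $20\nu^{-2}$ of $\pm1$ or of a corner of $\psi$. Around the midpoint of any other interval, $fe^{-\psi}$ extends holomorphically to a disc of radius $20\nu^{-2}$. There it has modulus at most 1, and modulus at least $e^{-\nu^2}$ at some $z_0$ within $\nu^{-2}$ of the centre.

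By Jensen's formula it has at most $C\nu^2$ zeros in $|z-z_0|\le8\nu^{-2}$. Remove their $\nu^{-5}$-neighbourhoods. Factor out the Blaschke product and apply Harnack's inequality. On the rest of the interval this gives $\log|f|-\psi\ge-C\nu^2\log\nu$ and $|(\log|f|)''|\le C\nu^{12}$.

b) Since $ce^{\lambda t}=\lim_{b\to\infty}ce^b\sigma(\lambda t-b)$, it suffices to treat $c=0$ with $K$ nodes. Normalize the maximum on the right to 1. Each of $[-1,-\frac12]$ and $[\frac12,1]$ contains a grid point outside the exceptional set of a). By convexity, $\psi(t)-\lambda t\le\nu^3$ on $[-\frac12,\frac12]$.

Hence the Taylor polynomial $Q$ of degree $3\nu^3$ approximates $fe^{-\lambda t}$ within $1/4$ on $[-\frac14,\frac14]$. On that interval Markov's inequality gives $\max|Q|\le\frac54+36\nu^{-1}\max|Q|$. □

**Theorem 4.3** *The entropy bound (2.1) holds.*

**Proof:** Put $m=\nu(K+1)^7$ and $\eta=c_d\varepsilon/L$ with $c_d$ small. Further let

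$$K'=\lceil(m/\eta)^{d+1}\rceil,\quad\nu'=\nu(K'),\quad R'=\max(R(K+1),R(K')),\quad S=\nu'^8,\quad N=\lceil R'S\nu'^3\rceil .$$

Then $\log N\le C_d\log(KL/\varepsilon)$. Rescale the cube to $[0,N]^d$. Given a net $f$, collect its constant nodes into $c_0$. Change $c_0$ by less than $\eta$ so that $f$ has no zero on $\mathbb Z^d$.

Call $x\in\{0,\dots,N-1\}^d$ *regular* if

1. no hyperplane $a_i^Tz+b_i=0$ meets $x+[-2R'm,2R'm]^d$;
2. the numbers $q_s=f(x+e_s)/f(x)$ are positive, and $|f(x+j)/(f(x)q^j)-1|\le\eta$ for all $j\in\mathbb Z^d$ with $|j|_\infty\le m$.

If $x$ is regular, Lemma 4.2 b), applied in one coordinate after another, gives

$$|f(x+z)/(f(x)q^z)-1|\le3^d\eta,\qquad z\in[0,1]^d .$$

So on this cell $T_Lf$ lies between its least and greatest corner value, up to $C_dL\eta$. Round the corner values to multiples of $\eta$ and use this range as the bracket. On the other cells use $[-L,L]$.

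*Width.* For $0<|j|_\infty\le m$, cut the lattice lines of direction $j$ into segments of $2S$ steps. The points within $3R'Sm$ of a hyperplane or of the boundary have proportion at most $C_d/\nu'$. Lemma 4.2 a), with $K'$ in place of $K$, applies to the segments through all other points. Hence, apart from a proportion $C_d/\nu'$ of the $x$, the net has no zero between $x$ and $x+j$, and

$$\Big|\log\frac{f(x+j)}{f(x)}-\frac{j^T\nabla f(x)}{f(x)}\Big|\le\nu'^{13}S^{-2}=\nu'^{-3}.$$

If this holds for all $j$, then condition 2 holds. The irregular points thus have proportion at most $C_dm^d/\nu'\le C_d\eta$.

For each $y$ the same argument shows that $f-y$ changes sign on at most a proportion $C_d\eta$ of the lattice edges. Integrating over $y\in[-L,L]$ shows that the mean absolute increment of $T_Lf$ along an edge is at most $C_dL\eta$. The bracket therefore has mean width at most $\varepsilon$.

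*Number.* We use the substitution of Bartlett and Williamson (1996): lattice values of $f$ are rational functions of the $K(d+2)+1$ variables $c_0,c_i,e^{b_i},e^{a_{is}}$. Condition 2 and the rounded values are determined by the signs of $N^{C_d}$ polynomials of degree at most $N^{C_d}$ in these variables. Condition 1 is determined by the signs of $N^{C_d}$ linear forms in the $a_i,b_i$.

By Warren (1968), $s$ polynomials of degree at most $r$ in $w\le s$ variables have at most $(Crs/w)^w$ sign patterns. So there are at most $N^{C_dK}$ brackets. □

## 5 Growth of sigmoid nets on a line

We now prove Proposition 4.1, apart from one step deferred to section 6. The approach goes back to Turán's power sum method. We use three known results.

* Turán's lemma (see Nazarov (1994)). If $h(y)=\sum_{j\le r}c_je^{\mathrm i\lambda_jy}$ with real $\lambda_j$, and $I'\subset I$ are intervals, then $\max_I|h|\le(C|I|/|I'|)^{r-1}\max_{I'}|h|$.
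* Borwein and Erdélyi (1996). If $h(t)=\sum_{j\le K}c_je^{\lambda_jt}$ with real $\lambda_j$, then $|h'(0)|\le(2K/r)\max_{[-r,r]}|h|$. Complex $c_j$ are covered by taking real parts. By iteration,
$$|h^{(j)}(0)|\le(2Kj/r)^j\max_{[-r,r]}|h|.\tag{5.1}$$
* Ingham (1937). For large $x$ and $x^{2/3}\le h\le x$, the interval $[x,x+h]$ contains at least $ch/\log x$ primes.

Let $B(u)=1/(e^u-1)$. We have $\sigma(u)=1-B(u)+2B(2u)$ and $B(-u)=-1-B(u)$. After doubling $K$ we may therefore assume

$$f(t)=c_0+\sum_{i\le K}c_iB(b_i-a_it),\qquad0<|a_i|\le b_i/R .$$

We call the summands *units*, and write $h_l$ for the $l$-th Taylor coefficient of a function $h$ at 0. For $l\ge1$ and $\operatorname{Re}b>0$, the $l$-th coefficient of $B(b-at)$ is

$$\varphi_l(a,b)=\sum_{k\ge1}e^{-kb}\frac{(ka)^l}{l!}=a^l\sum_{k\in\mathbb Z}(b+2\pi\mathrm ik)^{-l-1}.\tag{5.2}$$

The first series converges quickly for large $b$, the second for small $b$. The main difficulty is the range in between.

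Put

$$\varepsilon=K^{-2},\quad M=K^{200},\quad Z=M^4,\quad T=Z^{101},\quad H=KZ^2 .$$

Choose an integer $D\in[Z^{200},2Z^{200}]$ and then $\beta\in[\sqrt MD/T,2\sqrt MD/T]$ such that

$$\text{no }b_i\text{ lies in }[\beta,(1+10\varepsilon)\beta]\text{ or in }[(1-10\varepsilon)D/M,(1+10\varepsilon)D/M].\tag{5.3}$$

This is possible because $K\varepsilon$ is small. Let $J=[D,(1+\varepsilon)D]$. A unit is of *type P* if $b_i<\beta$, of *type E* if $b_i>D/M$, and *middle* otherwise.

**Groups.** Link two P-units, or two middle units, if their points $(\log|a_i|,b_i\operatorname{sgn}a_i)$ are within $D^{-4}$. Link two E-units if their slopes have the same sign and their values $\log|a_i|$ are within $D^{-4}$. The connected components are the *groups*. In each group $g$ fix a unit $(a_g,b_g)$ with least $b$.

For a middle group let $\|g\|=\sup|\sum_{i\in g}c_ih(a_i,b_i)|$, over all holomorphic $h$ bounded by 1 on the polydisc $|a/a_g-1|,|b-b_g|<D^{-3}$. Its *majorant* is $U_g(l)=\|g\|\,|a_g/b_g|^l$. For $b\ge1$ we have $\sum_ke^{-kb}(kb)^l/l!\le2$. So the group contributes at most $2e^{l/D}U_g(l)$ to $|f_l|$.

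**Blocks.** By (5.2) the other units contribute as follows.

* Type P: $\sum_{k\in\mathbb Z}r_{ik}z_{ik}^l$, with $1/z_{ik}=b_i/a_i+2\pi\mathrm ik/|a_i|$ and $r_{ik}=c_iz_{ik}/a_i$.
* Type E: $\sum_{k\ge1}r_{ik}z_{ik}^l/l!$, with $z_{ik}=ka_i$ and $r_{ik}=c_ie^{-kb_i}$.

We call $z_{ik}$ the *base* of the term. Terms with $|k|\le M$ form the *head* and the others the *tail*. There are fewer than $M^2$ head terms.

A *block* $\Gamma$ is a finite set of terms of one type whose bases are within relative distance $D^{-2}$ of one of them, $z_\Gamma$. Let $\|\Gamma\|=\sup|\sum_\Gamma rh(z)|$, over all holomorphic $h$ bounded by 1 on $|z/z_\Gamma-1|<1/D$. The majorant $U_\Gamma(l)$ is $\|\Gamma\||z_\Gamma|^l$ for type P and $\|\Gamma\||z_\Gamma|^l/l!$ for type E. The block contributes at most $e^{l/D}U_\Gamma(l)$. All majorants defined so far are log-concave in $l$.

For $k\ne0$, the $k$-th terms of a group form a block $(g,k)$. A block of head terms is *separated* if its bases have relative distance at least $D^{-7}$ from all other head bases of its type.

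**Lemma 5.1 (tails)** *Each group of type P or E has separated blocks $(g,k_j)$, $j\le K$, with distinct $k_j\in[(1-2\varepsilon)M,(1-\varepsilon)M]$. With $U_g=\max_jU_{g,k_j}$ and $l\in J$,*

$$\sum_{|k|>M}U_{g,k}(l)\le e^{-2H}U_g(l)\quad\text{(type P)},\qquad U_{g,k}(l)\le e^{-4\varepsilon^2kb_g}U_g(l),\ \ k>M\quad\text{(type E)}.$$

**Proof:** The stated interval contains more than $2K$ primes $k$. Suppose a base of $(g,k)$ is within relative distance $D^{-7}$ of a head base $z_{i'k'}$ outside this block. For type P compare real and imaginary parts of the reciprocals. In either type, $k'=k$ would link $i'$ to $g$.

Hence $1\le k'\le M$, $k'\ne k$, and $\log(k/k')$ is within $D^{-3}$ of $\log|a_g/a_{i'}|$. The fractions $k/k'$ are reduced, and their logarithms are $cM^{-2}$ apart. So each $i'$ excludes at most one prime, and $K$ primes remain.

*Type P.* The numbers $\pi_{ik}=|a_g|/z_{ik}$ are affine in $k$. For $s<K$, the moment

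$$\sum_{i\in g}c_i\frac{|a_g|}{a_i}(\pi_{ik}-\pi_{gk})^s$$

is thus a polynomial in $k$ of degree less than $K$. At $k_j$ it has modulus at most $D^{CK}\|(g,k_j)\|$. Lagrange interpolation bounds it at every $k$. Newton interpolation of $h(|a_g|/\pi)/\pi$ at the points $\pi_{ik}$ then gives

$$\|(g,k)\|\le(D|k|)^{CK}\max_j\|(g,k_j)\| .$$

Moreover $|z_{gk}/z_{gk_j}|^2=(b_g^2+4\pi^2k_j^2)/(b_g^2+4\pi^2k^2)$. For $|k|>M$ its $(l/2)$-th power is at most $e^{-c\varepsilon M^2D/\beta^2}\le e^{-c\varepsilon MZ^2}$. For $|k|>D$ it is at most $|k|^{-l/2}$. Summation gives the claim.

*Type E.* For any $K$ numbers $v_i\in(0,v]$ and any $k>M$ there are $\gamma_j$ with

$$v_i^k=\sum_j\gamma_jv_i^{k_j}\ \text{ for all }i,\qquad|\gamma_j|\le k^{K^2}v^{k-k_j}.\tag{5.4}$$

To see this, use as many $k_j$ as there are distinct $v_i$. By Cramer's rule, $\pm\gamma_j$ is a ratio $s_{\lambda'}/s_\lambda$ of Schur polynomials with $\lambda'\supset\lambda$ and $|\lambda'|-|\lambda|=k-k_j$. Each lies between its largest monomial and $k^{K^2}$ times that monomial, which proves (5.4).

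Taking $v_i=e^{-b_i}$ gives

$$U_{g,k}(l)\le\sum_jk^{K^2}e^{-(k-k_j)(b_g-l/k_j)}U_{g,k_j}(l).$$

Finally $k-k_j\ge\varepsilon k$, and $l/k_j\le(1-5\varepsilon)b_g$ by (5.3). □

Call an E-group *steep* if $|a_g|>1$. Choose $\Omega\in[2M,3M]$ at distance at least $1/D$ from the moduli of all E-head bases. Let $F$ arise from $f$ by deleting the tails of the steep groups and the E-head terms with $|z_{ik}|>\Omega$.

Let $P$ and $E$ be the sums of the remaining head terms of the two types, viewed as functions of $t$. Link their bases at relative distance $D^{-3}$. This partitions these terms into *head blocks*. In the next lemma, separation refers to the remaining terms, so every head block is separated.

**Lemma 5.2 (heads)** *Let $|P_l+E_l|\le\theta$ on an interval $I\subset J$. Then $U_\Gamma(l)\le e^{CM^3}\theta$ for every separated block $\Gamma$ of $P$ or $E$ and all $l\in I$ at distance at least $D^{3/4}$ from the endpoints.*

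**Proof:** We first show for type P that

$$U_\Gamma(l)\le e^{M^3}\max_{|j|\le M^2}|P_{l+j}|.\tag{5.5}$$

Put $\zeta=z/z_\Gamma$ and $Q(\zeta)=\prod(\zeta-\zeta')/(1+|\zeta'|)$, the product being over the bases outside $\Gamma$. Let $s=0$ if $|z_\Gamma|\ge1$, and $s=-M^2$ otherwise. Given $h$, let $\Pi$ interpolate $h(z_\Gamma\zeta)\zeta^{-l-s}/Q(\zeta)$ at the bases of $\Gamma$.

Within $D^{-8}$ of these bases we have $|Q|\ge D^{-8M^2}$. By Cauchy's formula for divided differences, the coefficients of $Q\Pi$ are at most $D^{CM^2}$. Summing $rz^l\zeta^sQ(\zeta)\Pi(\zeta)$ over all terms of $P$ gives $z_\Gamma^l\sum_\Gamma rh(z)$, and (5.5) follows.

Now divide all bases by $|z_\Gamma|$ and apply (5.5). We find $l'$ within $M^2$ of $l$ with $U_\Gamma(l')\le e^{M^3}|P_{l'}|$. The same holds for type E, by considering $l!E_l$.

Let $U_P,U_E$ be the maxima of the head block majorants of each type. Both $\log U_P$ and $\log(l!U_E)$ are convex and piecewise linear with at most $M^2$ pieces. Every interval of length $D^{2/3}$ in $I$ contains one of length $D^{0.6}$ on which both are linear. There $\log(U_P/U_E)$ has second differences at least $1/(2D)$. So on a subinterval of length $2M^2+2$ one of $U_P,U_E$ exceeds the other by the factor $\exp(D^{0.1})$. This is trivially true if one of them vanishes.

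Applying the preceding paragraph to the larger one gives a point where $U_P\le2e^{M^3}\theta$. There are such points near both ends of $I$, so by convexity the bound holds between them. There $|P_l|,|E_l|\le e^{2M^3}\theta$. Finally apply (5.5) to $P_l$ and to $l!D^{-l}E_l$. □

For an interval $I$ let $I/r$ be the concentric interval of length $|I|/r$.

**Proposition 5.3 (middle groups)** *Let $I\subset J$ have length $2D/K^7$. Suppose that on $I/2$ the majorants of all head blocks and middle groups are at most $e^Z$, and that their total contribution has modulus at most $2e^{-H}$. Then $U_g\le e^{-H/2}$ on $I/16$ for every middle group.*

The proof is in section 6. Like Lemmas 5.1 and 5.2, it does not use the condition $|a_i|\le b_i/R$.

**Proof of Proposition 4.1:** Let $U$ be the maximum of $U_g$ over all groups that are not steep. We claim that

$$U(l)\le e^H|F_l|\quad\text{for some integer }l\in[D,(1+\varepsilon/2)D].\tag{5.6}$$

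Suppose not. The function $U$ is a maximum of at most $K^2$ log-concave majorants, any two of which cross at most twice. So it equals one of them on an interval $I$ of length $2D/K^7$ with integer centre $l_0$.

Replacing $F(t)$ by $cF(rt)$, with $c,r>0$, preserves groups and blocks. It multiplies $F_l$ and all majorants by $cr^l$. We may thus assume $U(l_0)=1$ and $U\le1$ on $I$.

By Lemma 5.1, $|P_l+E_l|\le CK$ on $I$. Lemmas 5.1 and 5.2 then give the hypotheses of Proposition 5.3. Its conclusion yields $|P_l+E_l|\le e^{-H/3}$ on $I/16$. A second use of Lemma 5.2 gives $U(l_0)\le e^{-H/4}$. This contradiction proves (5.6).

Return to the original scale. Put $\nu=10Z^{200}$, let $R$ be a sufficiently large fixed power of $\nu$, and set $\Theta=\max_{l\le2D}|F_l|$. The majorants in $U$ are nonincreasing for $l\ge D$. By (5.6) and Lemma 5.2 there is $l_1\in J$ at which $U$ and all head block majorants are at most $e^{2H}\Theta$.

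Majorants of P-blocks and middle groups decrease at least by the factor $R$ at each step. For the E-tails use Lemma 5.1 and $(k|a_g|)^j/j!\le e^{\varepsilon^2kb_g}(\varepsilon^2R)^{-j}$. Together these give

$$|(F-E)_l|\le e^{3H+l/D}(K^4/R)^{l-l_1}\Theta,\qquad l\ge l_1 .$$

So on $|z|\le2$ the function $F-E$ is within $R^{-D}\Theta$ of its Taylor polynomial of degree $4D$. That polynomial is a limit of sums of $4D+1$ exponentials with exponents in $[-1,1]$. Choose such a sum $Q$ with

$$|F-E-Q|\le2R^{-D}\Theta\quad\text{on }|z|\le2.\tag{5.7}$$

If $\Theta=0$, then $F=E=0$ and we take $Q=0$. Let $S$ be $Q$ plus all E-head terms of $f$. It is an exponential sum with at most $\nu$ real exponents.

Write $\|h\|_t=\max_{|y|\le1}|h(t+\mathrm iy)|$. Let $S_\Gamma$ be a subsum of $S$ whose exponents are at distance at least $\nu^{-8}$ from the others. For $|x|\le2$,

$$|S_\Gamma(t+x+\mathrm iy)|\le\big(\nu(1+|y|)\big)^{C\nu}\max_{\lambda\in\Gamma}e^{\lambda x}\,\|S\|_t.\tag{5.8}$$

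Indeed, let $\chi(\lambda)$ be $e^{\lambda(x+\mathrm iy)}$ times a smooth cutoff selecting $\Gamma$. The left side equals $|\frac1{2\pi}\int\widehat\chi(s)S(t+\mathrm is)ds|$. By Turán's lemma this is at most $C^\nu(\|\chi\|_{L^1}+\|\chi^{(\nu+1)}\|_{L^1})\|S\|_t$.

Let $|t|\le1$. Cauchy's estimate, (5.7), and (5.8) for the subsum $E+Q$ give $\Theta\le\nu^{C\nu}\|S\|_t$.

For a steep group put $S_{g,k}(z)=\sum_{i\in g}c_ie^{-k(b_i-a_iz)}$. Apply (5.4) with $v_i=e^{-(b_i-a_it)}\le e^{-R/4}$. For $k>M$ it gives

$$S_{g,k}(t+\mathrm iy)=\sum_j\gamma_jS_{g,k_j}(t+\mathrm iyk/k_j).$$

By (5.8), $\|S_{g,k}\|_t\le(\nu k)^{C\nu}e^{-\varepsilon kR/4}\|S\|_t$. Now $f-S$ consists of $F-E-Q$ and the steep tails, so our choice of $R$ gives

$$\|f-S\|_t\le\nu^{-4\nu}\|S\|_t .$$

By Turán's lemma, $\max_{|y|\le\nu^{-2}}|S(t+\mathrm iy)|\ge\nu^{-3\nu}\|S\|_t$.

Finally link the exponents of $S$ at distance 1, and choose $\lambda_\Gamma$ in each component $\Gamma$. Applying (5.8) to $S$ and to each $S_\Gamma$ gives

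$$\log\|S\|_t=\max_\Gamma\big(\log\|S_\Gamma\|_0+\lambda_\Gamma t\big)+O(\nu\log\nu).$$

This maximum plus $C\nu\log\nu$ is the required $\psi$. □

## 6 Independence of the middle groups

We evaluate high derivatives close to the line of poles. Each series in (5.2) then gives linear relations between the amplitudes of the middle units. We solve these with a truncated Möbius sum, the mollifier used in zero density estimates for the zeta function. A quantity is *negligible* if it is $O(e^{-Z^3})$.

**Proof of Proposition 5.3:**

*Step 1: reduction.* Discard all head blocks and middle groups whose majorant is at most $e^{-H}$ throughout $I/4$. Put $H'=K^9Z^2$. By log-concavity each remaining majorant is at most $e^{H'(1+l/D)}$ for all $l\ge0$.

For the same reason, remaining P-blocks and middle groups have norm at most $e^{H'}$, and their ratios $|z_\Gamma|$ and $|a_g/b_g|$ lie in $[e^{-H'/D},e^{H'/D}]$. Remaining E-blocks have $D/2\le|z_\Gamma|\le2D$. Taking $l=\lfloor|z_\Gamma|\rfloor$ shows $\|\Gamma\|\le e^{4H'-|z_\Gamma|}$.

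The sum $G$ of the remaining parts satisfies $|G_l|\le M^3e^{-H}$ on $I/4$ and $|G_l|\le e^{2H'(1+l/D)}$ for all $l\ge1$. By the symmetry $t\mapsto-t$ it suffices to treat the remaining middle groups with $a_g>0$.

*Step 2: tests.* For $\lambda\in I/8$ and $N\in\{Z^{162},Z^{40}\}$ put

$$w=1-\frac{N+\mathrm iT}{\lambda},\qquad\mathcal T(h)=\Big(\frac N\lambda\Big)^N\frac{h^{(N)}(w)}{N!}=\Big(\frac N\lambda\Big)^N\sum_l\binom lNw^{l-N}h_l .$$

We have $|w|\le(1-N/\lambda)e^{Z^2/D}$. The weights $(N/\lambda)^{N+1}\binom lN(1-N/\lambda)^{l-N}$ form a negative binomial law. By Chernoff's bound its mass outside $I/4$ is at most $2e^{-cN/K^{14}}$. Under this law $e^{6H'l/D}$ has mean at most $e^{CH'}$. By the Cauchy–Schwarz inequality the indices outside $I/4$ contribute a negligible amount. Hence

$$|\mathcal T(G)|\le e^{-3H/4}.\tag{6.1}$$

Call $\lambda$ *admissible* if for all $1\le m\le M$

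$$\Big|\frac{ma_i}{\lambda}-1\Big|\ge Z^{-10}\ \text{ for E-units},\qquad\Big|\frac{2\pi m\lambda}{b_iT}-1\Big|\ge Z^{-10}\ \text{ for P-units}.\tag{6.2}$$

For admissible $\lambda$ the following contributions to (6.1) are negligible. The estimates are uniform on the discs defining the norms.

* A P-base $z$ gives $(N/\lambda)^Nz^N(1-zw)^{-N-1}$. Here $1-|zw|\ge(N-CH')/\lambda$, and $|\arg(zw)|\ge cZ^{-10}T/D$ by (6.2). The modulus is at most $e^{CH'}(1+cZ^{182}/N^2)^{-N/2}\le e^{-cZ^{20}}$.
* An E-base gives $(N/\lambda)^Nz^Ne^{zw}/N!$. With $x=|z_\Gamma|/\lambda$, its block contributes at most $e^{CH'}(xe^{1-x})^N$. For $z_\Gamma>0$ use (6.2). For $z_\Gamma<0$ there is a further factor $e^{-|z_\Gamma|}$.
* A middle unit gives $(N/\lambda)^N\varphi_N(a,b-aw)$. For $a_g<0$ this has modulus at most $2(N/\lambda)^N$.

From now on sums over $i$ or $g$ run over the remaining middle groups with $a_g>0$.

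*Step 3: two expansions.* Put $\tau=b/a-1$ and $v=\lambda\tau$, so that $|v|\le CH'$ on the polydiscs. For $N=Z^{162}$, the first series in (5.2) writes the test of one unit as

$$\frac{N^Ne^{-N-\mathrm iT}}{N!}\sum_{m\ge1}\Phi(\log a-y_m,v),\qquad y_m=\log\frac\lambda m,$$

$$\Phi(x,v)=\exp\big(Nx-(N+\mathrm iT)(e^x-1)-ve^x\big).$$

For $N=Z^{40}$ the second series gives

$$\frac\lambda{Na}\sum_{m\in\mathbb Z}\Big(1+\frac{v+\mathrm i(T-2\pi m\lambda/a)}N\Big)^{-N-1}.$$

Its terms with $m\ge1$ are $(\lambda/N)e^{-y_m}\Phi(\log a-y_m,v)$, where now

$$y_m=\log\frac{2\pi m\lambda}T,\qquad\Phi(x,v)=e^{-x}\Big(1+\frac{v+\mathrm iT(1-e^{-x})}N\Big)^{-N-1}.$$

Call $y$ *active* if it is within $\Delta=Z^{-78}$ of some $\log a_i$. In the first case, $|\Phi|\le\exp(-cZ^6\max(1,|e^x|))$ for $|\operatorname{Re}x|\ge\Delta/2$. In the second, the $m$-th term is at most $e^{CH'}(1+s^2/N^2)^{-N/2}$ with $s=T-2\pi m\lambda/a_g$. So the terms with inactive $y_m$ or with $m\le0$ have a negligible sum.

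Put $u=Z^{81}x$ and $\Psi(u,v)=\exp(-u^2/2-\mathrm iZ^{20}u-v)$. Expanding $\log\Phi$ shows in both cases that

$$\Phi/\Psi=1+O(Z^{-5})\quad\text{for complex }|u|,|v|\le Z^5.\tag{6.3}$$

In the first case the error is $O(N|x|^3+T|x|^2+|vx|)$. In the second, the largest error is $O(|Tx|^3/N^2)=O(Z^{75-80})$.

Let $\Pi(u,v)$ be the Taylor polynomial of $\Phi/\Psi$ of total degree $Z^3$. On each polydisc, $|\Phi-\Psi\Pi|\le e^{-2Z^3}$. For $|u|\le2Z^3$ this is Cauchy's estimate. For $|u|\ge Z^3$ both terms are at most $e^{-cZ^6}$.

*Step 4: amplitudes.* With $u_i=Z^{81}(\log a_i-y)$ define

$$A(y,\lambda)=e^{-y/2}\sum_ic_i\Psi(u_i,\lambda\tau_i),\qquad\mathcal A(\lambda)=\max_y|A(y,\lambda)|,\qquad V(\lambda)=\max_g\|g\|e^{-\lambda\tau_g}.$$

For $|s|\le1$, inserting the factors $e^{su_i}$ into the sum amounts to shifting $y$, up to a bounded factor. The resulting sum has at most $K$ real exponents in each of $s$ and $\lambda$. Hence (5.1) bounds its moments in $u_i$ and $\tau_i$. We claim

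$$\mathcal A(\lambda)\le CKV(\lambda),\qquad V(\lambda)\le D^{CK}\max_{|\lambda'-\lambda|\le1}\mathcal A(\lambda').\tag{6.4}$$

The first bound is immediate. For the second take $y=\log a_g$ and $h$ as in the definition of $\|g\|$. Let $\chi$ be a smooth cutoff in the real polydisc that selects the units of $g$. The derivatives of $\chi h/\Psi$ in $(u,\tau)$ of order at most $2K$ are bounded by $D^{CK}e^{\lambda\tau_g}$.

Tensor Newton interpolation gives a polynomial of degree less than $K$ in each variable that agrees with $\chi h/\Psi$ at all $(u_i,\tau_i)$. Since $|u_i|,|\tau_i|\le D$, its coefficients obey a bound of the same form. The moment bounds now give (6.4).

Fix one of the two components of $(I/8)\setminus(I/16)$. It contains an interval of length $D/(16K^8)$ on which $V$ is a multiple of a single exponential $e^{-\lambda\tau_0}$. By (6.4), $\mathcal A/V\ge D^{-CK}$ at a point within 1 of its centre. Starting there, move by at most $2D/K^{11}$ as long as this more than doubles $\mathcal A/V$. After fewer than $K^2$ moves we reach a point $\lambda_*$ with

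$$\mathcal A_*:=\mathcal A(\lambda_*)\ge D^{-CK}V(\lambda_*),\qquad e^{(\lambda-\lambda_*)\tau_0}\mathcal A(\lambda)\le2\mathcal A_*\ \text{ for }|\lambda-\lambda_*|\le2D/K^{11}.\tag{6.5}$$

It suffices to prove $\mathcal A_*\le e^{-2H/3}$. Then $V\le e^{-3H/5}$ at a point on each side of $I/16$, and by log-convexity on all of $I/16$. There $U_g\le2V$, which gives the proposition.

Suppose therefore that $\mathcal A_*>e^{-2H/3}$. Put $\xi(y)=A(y,\lambda_*)/\mathcal A_*$, so that $|\xi|\le1$. Choose $y_0=\log a_0$ with $|\xi(y_0)|=1$. This point is active, because $A$ is negligible at inactive points.

Let $|\lambda-\lambda_*|\le D/K^{18}$. We claim

$$\frac{e^{(\lambda-\lambda_*)\tau_0-y/2}}{\mathcal A_*}\sum_ic_i\Phi(\log a_i-y,\lambda\tau_i)=\xi(y)+O(K^{-6})\quad\text{for active }y.\tag{6.6}$$

Replace $\Phi$ by $\Psi\Pi$ as in Step 3. By (5.1) and (6.5), the normalized sum of $c_i\Psi u_i^j(\lambda\tau_i)^{j'}$ is $O(Z^{4(j+j')})$ for $j+j'\le Z^3$. By (6.3), the corresponding coefficient of $\Pi-1$ is $O(Z^{-5-5(j+j')})$. So replacing $\Pi$ by 1 costs $O(Z^{-5})$. By (5.1) again, replacing $\lambda$ by $\lambda_*$ costs $O(K^{-6})$. This proves (6.6).

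*Step 5: choice of the tests.* Let $q$ be the smaller of $\lambda_*/a_0$ and $Ta_0/(2\pi\lambda_*)$. Then $K^{99}\le q\le\sqrt T$. Fix $k\le K^4$ and consider the primes $p$ with $|p/(kq)-1|\le K^{-19}$. By Ingham's theorem there are at least $2kq/K^{20}$ of them.

* If $q=\lambda_*/a_0$, use $N=Z^{162}$ and $\lambda=\lambda_*p/(kq)$.
* Otherwise use $N=Z^{40}$ and $\lambda=\lambda_*kq/p$.

Then $y_m=y_0\mp\log\theta$ with $\theta=km/p$, the upper sign belonging to the first case.

At least half of these primes give an admissible $\lambda$. If $kq\ge M^2$, this holds because (6.2) excludes at most $KM(1+CZ^{-10}kq)$ integers $p$.

If $kq<M^2$, a failure of (6.2) for a given unit determines either $mp$ or $m/p$ uniquely. The product has at most $C\log M$ prime factors. The ratio occurs for E-units in the first case, where $p>M$ by (5.3). It occurs for P-units in the second case, where $m/p=(1+O(Z^{-10}))b_i/(ka_0)<1$ by (5.3). In both situations $m<p$, so the ratio determines $p$.

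For admissible $\lambda$ we combine (6.1), (6.6) and $|(\lambda-\lambda_*)\tau_0|\le Z^2$. In both cases the result is

$$\sum_{m:\ y_m\text{ active}}\theta^{-1/2}\big(\xi(y_0\mp\log\theta)+O(K^{-6})\big)=O(e^{-Z}).\tag{6.7}$$

*Step 6: Möbius inversion.* The active values of $\theta$ lie in at most $K$ intervals $[\theta_ie^{-\Delta},\theta_ie^\Delta]$ with $1\le q\theta_i\le T$. Consider the terms of (6.7) with $p\nmid m$, for all our primes together. The fractions $m/p$ are distinct and at least $(2kq)^{-2}$ apart. So the $i$-th interval contains at most $1+C\Delta\theta_ikq^2$ of these terms.

Averaged over the admissible primes, their total weight $\sum\theta^{-1/2}$ is at most

$$CK^{21}\big(q^{-1/2}+\Delta\sqrt{Tq}\big)\le K^{-6},$$

since $\Delta T^{3/4}\le Z^{-2}$. Choose an admissible prime for which this bound holds.

The other terms have an integer value $\theta=n$ divisible by $k$. Put $\xi_n=\xi(y_0\mp\log n)$ for active $n$ and $\xi_n=0$ otherwise. The sum of $n^{-1/2}$ over active $n$ is at most $CK(1+\Delta\sqrt T)\le CK$. Thus (6.7) becomes

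$$\sum_{n:\ k|n}n^{-1/2}\xi_n=O(K^{-5}),\qquad k\le K^4 .$$

Multiply by the Möbius function of $k$ and sum over $k\le K^4$. The terms with $1<n\le K^4$ cancel. An integer $n$ has at most $Cn^{1/6}$ divisors, so

$$1=|\xi_1|\le\frac CK+C\sum_{n>K^4\text{ active}}n^{-1/3}\le\frac CK+CK\big(K^{-4/3}+\Delta T^{2/3}\big)<1 .$$

This contradiction completes the proof. □

## 7 Optimal rates and open problems

The rate (2.5) is minimax, including its logarithm, over a natural class that contains a Sobolev ball. Let $\mathcal A(s,B)$ consist of all $\alpha$ with $|\alpha|\le L$ whose Lebesgue $L^2$-distance from $\mathcal F_L(K)$ is at most $BK^{-s}$ for every $K$. By Mhaskar's theorem, $\mathcal A(p/d,B)$ contains all $\alpha$ with $|\alpha|\le L$ and $\|\alpha\|_{W_p^2}\le cB$.

**Corollary 7.1** *Let $X$ be uniform, let the censoring time equal 1, and let $s,B>0$. The minimax risk over $\mathcal A(s,B)$ is of order $(\log n/n)^{2s/(2s+1)}$, and the sigmoid net ML-estimator attains it.*

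**Proof:** Put $r=\lfloor(n/\log n)^{1/(2s+1)}\rfloor$. The upper bound is (2.3) with $K=r$.

For the lower bound cut the time axis into $J=\lceil n/(\theta\log n)\rceil$ equal intervals, and consider the indicators of unions of $r$ of them. They lie in the closure of $\mathcal F_L(2r)$ and have squared Lebesgue norm $r/J\le\theta r^{-2s}$. So they belong to $\mathcal A(s,B)$ for small $\theta$.

By the Varshamov–Gilbert bound, $e^{cr\log n}$ of them have mutual squared distance at least $cr/J$. By (1.1) the Kullback–Leibler divergences of the samples are at most $C\theta r\log n$. For small $\theta$, Fano's lemma gives the lower bound $cr/J$. □

Two questions remain open. First, our proof uses the bounded density of $X$ and does not bound the VC-dimension, so it does not cover arbitrary covariate distributions. Second, Theorem 2.1 gives the exact rate for the stated $K_n$, but we do not know whether another choice of $K_n$ removes the logarithm uniformly on Sobolev balls. This is tied to the logarithmic gap between Mhaskar's approximation bound and the lower bound of Maiorov and Meir (2000).

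The constant in (2.1) is very large, and so is the penalty constant $\kappa$. We have not tried to optimize them.
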